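# Exceptional Families and Sharp Oracle Bounds for Complementarity Problems with Convex Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Obuchowska gave recession cone tests for excluding exceptional families of elements, and thereby proving solvability, for complementarity problems with convex components. We determine the cost of such tests, and of computing a solution, when the components are Lipschitz on $\mathbb R^n$ and are accessed through values and subgradients. Every finite certificate by tangent planes can be reduced to $n2^{n-1}$ planes, and this number is attained. For fixed $m\ge2$, the test on tuples of at most $m$ components, with margin $\varepsilon$, takes $\Theta(n^m\varepsilon^{-(m-1)/2})$ queries. For fixed $n$, if no exceptional element lies on the boundary of $[-1,1]^n$, finding a point with residual $\varepsilon$ takes $\Theta(\varepsilon^{-(n-2)/2})$ queries for $n\ge3$ and $\Theta(\log^2(1/\varepsilon))$ queries for $n=2$. The lower bounds on queries also hold for randomized methods.

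**Key words:** Complementarity problem; Exceptional family of elements; Convex components; Oracle complexity

## 1. Introduction

The nonlinear complementarity problem asks for $x\ge0$ with $f(x)\ge0$ and $x^Tf(x)=0$. Smith [15] and Isac, Bulavski and Kalashnikov [10] showed that a continuous map without an exceptional family of elements (EFE) always gives a solvable problem. Several classes of such maps were identified in [11].

This work is prompted by the paper of Obuchowska [13] on maps with convex components. Her conditions examine the recession cones of single components and of pairs. For affine maps they are arranged into Algorithm A, whose $m$-th step would involve $m$-tuples, and the implementation of the higher steps is left open. We ask how effective this approach can be made for Lipschitz convex components given by an oracle, and obtain three sharp answers.

First, every tuple may have to be visited. Excluding an EFE by tangent planes can require exactly $n2^{n-1}$ of them, one for each member of each index set, and a finite certificate never needs more (Theorem 2.1).

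Second, suppose that the hierarchy of index sets in [13] ends with the $m$-tuples. For fixed $m\geq 2$, excluding an EFE with margin $\varepsilon$ then costs $\Theta(n^m\varepsilon^{-(m-1)/2})$ queries (Theorem 2.2). Thus no test with a bounded number of queries exists even for pairs.

Third, for fixed $n$ and a given bound on the exceptional elements, an $\varepsilon$-solution costs $\Theta(\varepsilon^{-(n-2)/2})$ queries for $n\ge3$ and $\Theta(\log^2(1/\varepsilon))$ queries for $n=2$ (Theorems 3.1 and 4.1). The upper bound covers the implicit problem of [10]. The lower bounds hold even under the simplest existence condition of [13], namely $I_0=\emptyset$.

The closest earlier results known to us concern fixed points of Lipschitz maps without convexity, where the optimal order is $\varepsilon^{-(n-1)}$ [9, 3, 4]. We use the bisection by topological degree familiar from that work, and we quote the lower bound of Chen and Teng [4]. Our planar example follows the idea of nesting two binary searches, used for Tarski fixed points in [7], with a one-dimensional construction in the style of [12]. Lemma 2.3 is a separation oracle version of the polytope approximation of Dudley [6] and Bronshteyn and Ivanov [2]. It begins with a standard rounding step [8], and Corollary 2.1 for one variable is due to Rote [14]. Theorem 2.1 is analogous to Doignon's theorem [5] and to the subgradient certificates of [1].

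Section 2 treats the tests, and Section 3 gives the algorithm. Section 4 contains the examples that prove its optimality, and one showing that Theorem 2.3 of [13] fails without an additional hypothesis. Section 5 concludes.

We write $|\cdot|$ for the Euclidean norm, $B$ for its closed unit ball, $e_j$ for the coordinate vectors and $e$ for the vector of ones. Minima of vectors are taken componentwise. We put $\Delta=\{s\ge0:e^Ts=1\}$ and $\Delta_J=\{s\in\Delta:\operatorname{supp}s\subset J\}$.

## 2. Exceptional Families for Convex Functions Given by an Oracle

Let $\mathcal C_n$ be the class of maps $f:\mathbb R^n\to\mathbb R^n$ whose components are convex and satisfy $|f_i(x)-f_i(y)|\le\|x-y\|_1$. The recession map is $f^\infty(s)=\lim_{t\to\infty}f(ts)/t$, and $s$ is a recession direction of $f_i$ when $f_i^\infty(s)\le0$.

A *query* at $x\in\mathbb R^n$ returns the value and one subgradient of every component. A method must work whichever subgradients are returned, and only queries are counted. A randomized method must succeed with probability at least $2/3$.

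**DEFINITION 2.1** [10]. A point $x$ is an *exceptional element* for $f$ if $\min(x,f(x)+\mu x)=0$ for some $\mu>0$. An *EFE* is a family of exceptional elements whose norms tend to infinity.

**LEMMA 2.1** [15, 10]. *If a continuous map has no EFE, then its complementarity problem has a solution.*

**DEFINITION 2.2.** A *certificate* is a finite list of pairs $(i,\ell)$, with $\ell$ affine, such that no continuous map $\hat f$ satisfying all the inequalities $\hat f_i\ge\ell$ has an EFE.

**THEOREM 2.1.** *(i) Every certificate contains a certificate of at most $n2^{n-1}$ pairs.*

*(ii) A map $f\in\mathcal C_n$ has a certificate made of its tangent functions if*
$$\text{for every }s\in\Delta\text{ there is }i\in\operatorname{supp}s\text{ with }f_i^\infty(s)>0.\tag{1}$$

*(iii) Some $f\in\mathcal C_n$ satisfies (1) and has the following property. Any collection of fewer than $n2^{n-1}$ evaluations of single components, each giving a value and a subgradient, is shared by a map in $\mathcal C_n$ that has an EFE.*

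*Proof.* (i) For a list of pairs and a nonempty index set $J$, let $N_J$ consist of the points $x\ge0$ with support exactly $J$ such that $\ell(x)<0$ for all listed $(i,\ell)$ with $i\in J$. We claim that the list is a certificate if and only if every $N_J$ is bounded.

Sufficiency holds because an exceptional element with support $J$ lies in $N_J$. Conversely, let $x^r\in N_J$ have norms increasing to infinity. Choose $\mu_r>0$ so small that $-\mu_rx_i^r\ge\ell(x^r)$ for all listed pairs with $i\in J$. Take a continuous map with values $-\mu_rx^r$ at $x^r$, and replace each component by its maximum with the functions listed for it. The points $x^r$ form an EFE for the resulting map. This proves the claim.

Now let $N_J$ be bounded. For large integers $R$, its defining inequalities have no common solution in the relative interior of $R\Delta_J$, which has dimension $|J|-1$. By Helly's theorem, at most $|J|$ of them already have none. The same choice occurs for infinitely many $R$. The set defined by this choice is convex, and $e^Tx$ omits arbitrarily large values on it, so it is bounded. Altogether we keep at most $\sum_J|J|=n2^{n-1}$ pairs.

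(ii) For every $s\in\Delta_J$, some $f_i$ with $i\in J$ has a tangent function that increases strictly along $s$. By compactness, finitely many of these serve all of $\Delta_J$, and they make $N_J$ bounded.

(iii) Put
$$\varphi_i(x)=\left|x-\tfrac12(e^Tx)e_i\right|-\tfrac12e^Tx .$$
On $\Delta$, the function $\varphi_i$ has the sign of $|x|^2-x_i$. It vanishes at the barycentre $z_J$ of $\Delta_J$ for each $J\ni i$. By strict convexity of $|x|^2-x_i$, it is negative at the midpoint of any two such barycentres.

For $i\in J$ and $0<\tau<1/n$, let $s^{J,i}=z_J+\tau(z_J-e_i)$. This point $s$ lies in $\Delta$ and has support $J$. For $j\in J\setminus\{i\}$,
$$|s|^2-s_j=\tau^2(1-1/|J|)-\tau/|J|<0 .$$
Fix $\tau$, and then $\delta\in(0,\frac12)$, so small that $f_i(x)=\frac12(\varphi_i(x)+\delta e^Tx)$ satisfies
$$f_j(s^{J,i})<0\quad(j\in J\setminus\{i\}),\qquad f_i(s^{J,i}+s^{J',i})<0\quad(J\ne J').\tag{2}$$
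Then $f\in\mathcal C_n$ and $f^\infty=f$. If $s_i$ is the least positive coordinate of $s\in\Delta$, then $|s|^2\ge s_i$. Hence (1) holds.

The tangent functions of $f_i$ are linear. By (2), each is nonnegative at no more than one of the $2^{n-1}$ points $s^{J,i}$. After fewer than $n2^{n-1}$ evaluations there is therefore a point $s=s^{J,i}$ at which all obtained tangents of $f_i$ are negative. By (2), so are those of the other $f_j$ with $j\in J$. Choose $\mu\in(0,1)$ so that all these values are less than $-\mu$.

Let $\hat f_j$ be the maximum of the obtained tangents of $f_j$ and the function
$$-\mu x_j-Cs_j\quad\text{if } j\in J,\qquad\qquad e^Tx-C\quad\text{if } j\notin J.$$
For large $C$, the map $\hat f\in\mathcal C_n$ shares all the evaluations. For large $t$ we have $\hat f_j(ts)=-(\mu+C/t)\,ts_j$ on $J$, and $\hat f_j(ts)\ge0$ off $J$. So $\hat f$ has an EFE. □

We turn to the finer tests of [13], which also compare the rates of decrease of the components. Following that paper, let $I_m$ be the family of $(m+1)$-element index sets whose components have a common recession direction in $\Delta$ and are simultaneously negative somewhere in $\mathbb R^n_+$. The next lemma is the limiting argument of [13] for tuples of any size.

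**LEMMA 2.2.** *If $f\in\mathcal C_n$ has an EFE and $I_m=\emptyset$, then there are $J$ with $|J|\le m$, $s\in\Delta_J$ and $\mu\ge0$ such that $f_j^\infty(s)=-\mu s_j$ for all $j\in J$.*

*Proof.* Pass to a sequence of exceptional elements $x^r$ with a common support $J$, norms tending to infinity, and $x^r/\|x^r\|_1\to s$. The Lipschitz bound gives $f(x^r)/\|x^r\|_1\to f^\infty(s)$. A coordinate with $s_j>0$ shows that the multipliers converge to some $\mu\geq0$, and the equations follow. The components in $J$ are negative at $x^r$ and have the recession direction $s$, so $|J|\le m$. □

Since $I_n=\emptyset$ always, there is no EFE when the *margin*
$$\gamma(f)=\inf_{s\in\Delta,\ \mu\ge0}\ \max_{j\in\operatorname{supp}s}|f_j^\infty(s)+\mu s_j|$$
is positive.

**DEFINITION 2.3.** An *$(m,\varepsilon)$-test* receives $f\in\mathcal C_n$ with $I_m=\emptyset$ and may query both $f$ and $f^\infty$. It must accept if $\gamma(f)\ge\varepsilon$ and reject if $f$ has an EFE.

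The following lemma is used both for this test and in Section 3. For $t\ge1$ put $\omega_1(t)=1+\log t$, and $\omega_d(t)=t^{(d-1)/2}$ for $d\ge2$.

**LEMMA 2.3.** *Let $u:\mathbb R^d\to\mathbb R$ be convex, let $Q$ be a cube of side $h$, and let $0<\eta\le h$. A deterministic method with $O_d(\omega_d(h/\eta))$ queries finds possibly empty polytopes $H\subset P\subset Q$ such that:*

*(i) $u\ge0$ on $Q\setminus P$;*

*(ii) $H$ is the convex hull of queried points at which $u<0$;*

*(iii) every point of $P\setminus H$ is within $\eta$ of $\partial P$.*

*Proof.* Scale to $h=1$ and let $K=\{x\in Q:u(x)<0\}$. Start with $P=Q$ and $H=\emptyset$. A queried point $x$ with $u(x)<0$ is added to the hull $H$. If $u(x)\ge0$ with subgradient $a$, we cut $P$ by the inequality $a^T(y-x)\le0$, or set $P=\emptyset$ if $a=0$. Thus $H\subset K\subset P$ throughout, and only (iii) needs attention.

*Rounding.* If $P$ contains no ball of radius $\eta$, stop. Otherwise John's theorem gives affine coordinates in which $B\subset P\subset dB$. Query the points $\pm e_i/2$. A cut at one of them removes an open ball of radius $1/4$, and hence a fraction at least $(4d)^{-d}$ of the volume. In that case repeat the rounding. After $O(1+\log(1/\eta))$ rounds we have either stopped or found coordinates in which
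$$rB\subset H\subset K\subset P\subset dB,\qquad r=1/(2\sqrt d).$$

*Refinement.* Keep these coordinates, and let $\rho$ be the least number with $P\subset(1+\rho)H$. It never increases and is at most $d/r$. Stop when $\rho\le\eta/\sqrt d$. Then $x\in P\setminus H$ implies $(1+\rho)x\notin P$. In the original metric these two points are at most $\rho\operatorname{diam}Q\le\eta$ apart, which gives (iii).

Until then, choose $y\in\partial H$ with $(1+\rho)y\in P$, and query $x=(1+\rho/2)y$.

*Counting.* Consider the queries made while $t<\rho\le2t$. Attach a unit vector $v$ to each. If $u(x)<0$, it is an outer normal at $y$ of the hull $H$ before the query. Otherwise it is the normal of the cut. In both cases
$$\operatorname{dist}(x,K)\le dt,\qquad v^T(w-x)\le dt\quad(w\in K).\tag{3}$$

If $u(x)<0$, every earlier query $x'$ of the same kind lies in $H$. Hence $v^T(x'-x)\le-\frac\rho2v^Ty\le-rt/2$.

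If $x$ gives a cut, every later query in this range has the form $x'=(1-\theta)w$, with $v^Tw\le v^Tx$ and $\theta\ge t/(2+2d/r)$. Since $v^Tx\ge r$, we get $v^T(x'-x)\le-\theta r$.

Treat the two kinds separately, numbering the cuts in reverse order. For some $\kappa=\kappa(d)>0$ we obtain
$$v_j^T(x_j-x_i)\ge\kappa t\quad(i<j),\qquad v_i^T(x_j-x_i)\le2dt\quad(\text{all }i,j).\tag{4}$$

By (3), the point $z_i=x_i+v_i$ is within $dt$ of $\overline K+B$, and $z_i+dt\,v_i$ is not interior to this body. So $z_i$ is within $dt$ of its boundary. That boundary is the image of the sphere of radius $d+2$ under the nonexpansive nearest point map. As $t\le d/r$, the $z_i$ can be covered by $O(t^{-(d-1)/2})$ sets of diameter $O(\sqrt t)$. The second part of (4) gives
$$|x_i-x_j|^2+|v_i-v_j|^2\le|z_i-z_j|^2+8dt .$$
The pairs $(x_i,v_i)$ therefore split into $O(t^{-(d-1)/2})$ groups of diameter at most $\sqrt{\kappa t/2}$.

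In a group with first index $k$, (4) yields $v_k^T(x_j-x_i)\ge\kappa t/2$ for $i<j$, whereas $v_k^T(x_j-x_k)\le2dt$. So the group has at most $1+4d/\kappa$ members. Summation over $t=2^l\eta/\sqrt d\le d/r$, $l\ge0$, finishes the proof. □

**COROLLARY 2.1.** *Let $u$ be convex and $L$-Lipschitz on $\mathbb R^k$, $k\ge0$, and let $0<\eta\le h$. Then $O_{k,L}((h/\eta)^{k/2})$ queries determine $u$ within $\eta$ on a given cube of side $h$.*

*Proof.* The case $k=0$ is trivial. After scaling and subtracting the value at the centre, the cube is $[-1,1]^k$ and $|u|\le M=M(k,L)$ on $[-2,2]^k$. Apply Lemma 2.3 to $u(y)-t$ on $[-M-3,M+3]^{k+1}$ with accuracy $\eta'<1/2$.

For $y\in[-1,1]^k$ put $p(y)=\min\{t:(y,t)\in P\}$, so that $p(y)\le u(y)$. The polytope $P$ contains the unit ball about $(y,M+2)$. By convexity it contains the ball of radius $2\eta'$ about
$$\big(y,\ (1-2\eta')p(y)+2\eta'(M+2)\big).$$
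This point thus lies in $H$, and so $u(y)<p(y)+2\eta'(2M+5)$. Take $\eta'$ to be a small constant multiple of $\eta/h$. □

**THEOREM 2.2.** *For each $m\ge2$ there are $c_m,C_m,\varepsilon_m>0$ such that the following holds for all $n\ge m$ and $0<\varepsilon\le\varepsilon_m$. Some deterministic $(m,\varepsilon)$-test uses at most $C_mn^m\varepsilon^{-(m-1)/2}$ queries. Every $(m,\varepsilon)$-test, even a randomized one, needs at least $c_mn^m\varepsilon^{-(m-1)/2}$ queries in the worst case.*

*Proof. Upper bound.* For every $J$ with $|J|\le m$ and every $j\in J$, approximate $f_j^\infty$ on $\Delta_J$ within $\varepsilon/3$ by Corollary 2.1. Reject if and only if the approximations satisfy the equations of Lemma 2.2 within $\varepsilon/3$ for some $J,s,\mu$. An EFE forces rejection, and rejection implies $\gamma(f)\le2\varepsilon/3$.

*A map that must be accepted.* In $\mathbb R^m$ let $A=\{y:e^Ty=1\}$, $\bar y=e/m$, $r=1/(12m)$ and $D=\{y\in A:|y-\bar y|\le2r\}$. On $D$ we have $10r\le y_k\le14r$. Put
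$$w(y)=|y-\bar y|^2-r^2,\qquad\psi_k(y)=y_kw(y).$$
On $D$, the eigenvalues of the Hessian of $\psi_k$ are at least $2y_k-4|y-\bar y|\ge1/m$.

For $z\in D$, let $\ell_{k,z}$ be the linear function that agrees on $A$ with the tangent function of $\psi_k$ at $z$. Its coefficients have modulus at most $3r^2+\sqrt2(3r^2+4r)<1/2$. Put $h_k=\max_{z\in D}\ell_{k,z}$. Then $h_k=\psi_k\ge-r^2$ on $D$. Since $h_k(\bar y)<0$ and $h_k\ge30r^3$ on the relative boundary of $D$, convexity gives $h_k\ge30r^3$ on $A\setminus D$.

Split the $n$ indices into blocks $E_1,\dots,E_m$ of size at least $\lfloor n/m\rfloor$, and let $Sx\in\mathbb R^m$ be the vector of block sums. Assume $\delta:=12\varepsilon\le r^3$. Put $\delta_1=\delta$ and $\delta_k=0$ for $k>1$. For $i\in E_k$ define
$$F_i(x)=h_k(Sx)-\delta_ke^Tx+\sum_{j\in E_k\setminus\{i\}}|x_j|+2\sum_{j=1}^n\max(-x_j,0).$$
Then $f=F/4\in\mathcal C_n$ and $f^\infty=f$. For $s\in\Delta$, $y=Ss$ and $i\in E_k$,
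$$F_i(s)<\delta\quad\Longrightarrow\quad y\in D\ \text{ and }\ s_i>y_k/2.\tag{5}$$
Indeed, $h_k(y)<2\delta$ forces $y\in D$, and then $y_k-s_i<2\delta+r^2<5r$. So at most one component in each block is negative at any point of $\mathbb R^n_+$, and $I_m=\emptyset$.

Suppose that $|F_i(s)+\mu s_i|<\delta/3$ on $\operatorname{supp}s$ for some $\mu\ge0$. By (5), the support has exactly one index in each block. With $\theta=w(y)+\mu$ we get $|y_1\theta-\delta|<\delta/3$ and $|y_2\theta|<\delta/3$. This contradicts $y_1\le\frac75y_2$. Hence $\gamma(f)\ge\delta/12=\varepsilon$.

*Maps that must be rejected.* Let $J$ contain one index from each block, let $i$ be its index in $E_1$, and let $z\in A$ satisfy $|z-\bar y|\le r/2$. Obtain $F^{J,z}$ by replacing $F_i$ with $\max(F_i,\lambda)$, where
$$\lambda(x)=\ell_{1,z}(Sx)-\sum_{j\notin J}x_j .$$
The map $F^{J,z}/4$ lies in $\mathcal C_n$. It still has $I_m=\emptyset$, because $F^{J,z}\geq F$.

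Let $s$ have support $J$ and satisfy $Ss=z$. Then $F_j^{J,z}(s)=w(z)s_j$ for $j\in J$, with $w(z)<0$. The other components are positive at $s$ by (5). The ray through $s$ is therefore an EFE.

*Disjointness.* For all $x\in\mathbb R^n$,
$$F_i(x)-\lambda(x)\ge(h_1-\ell_{1,z})(Sx)+\sum_{j\notin J}|x_j|-\delta e^Tx .$$
If $F^{J,z}(x)\ne F(x)$, then $e^Tx>0$, and we normalize to $e^Tx=1$. The nonnegative convex function $h_1-\ell_{1,z}$ vanishes at $z$ and is at least $|y-z|^2/(2m)$ on $D$. Hence
$$|Sx-z|<\sqrt{2m\delta}<r/2,\qquad\sum_{j\notin J}|x_j|<\delta .$$
In particular $J=\{j:x_j>\delta\}$.

Let $z$ range over a set of order $\delta^{-(m-1)/2}$ points with mutual distances at least $2\sqrt{2m\delta}$. The regions $\{F^{J,z}\ne F\}$ are then disjoint, and their number is of order $n^m\varepsilon^{-(m-1)/2}$. Outside its region, $F^{J,z}$ admits the same answers as $F$, since $F^{J,z}\ge F$. A test run on $f$ must therefore query each region with probability at least $1/3$. □

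## 3. An Algorithm to Find an Approximate Solution

We treat the implicit problem of [10], which asks for $x\in\mathbb R^n$ with $\min(g(x),f(x))=0$. The ordinary problem has $g(x)=x$. An *$\varepsilon$-solution* satisfies $\|\min(g(x),f(x))\|_\infty\le\varepsilon$. An exceptional element for $(f,g)$ is a zero of $\min(g,f+\mu g)$ for some $\mu>0$. Let $n\ge2$ and $Q_0=[-1,1]^n$. We assume:

**(A)** The maps $f,g$ belong to $\mathcal C_n$. The map $g$ has exactly one zero, which is interior to $Q_0$, and $g$ is injective near it. No exceptional element lies on $\partial Q_0$.

If there is no EFE, the exceptional elements are bounded. The requirements involving $Q_0$ then hold for $f(Rx)/R$ and $g(Rx)/R$ with $R$ large.

Call a pair of maps in $\mathcal C_n$ *consistent* if it admits all the answers received. The saving in the algorithm comes from learning the maps only near two convex hypersurfaces in each facet.

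**LEMMA 3.1.** *Let $E$ be a facet of an axis-parallel cube of side $h$, and let $0<\eta\le h$. With $O_n(\omega_{n-1}(h/\eta))$ queries one can find a closed set $Z\subset E$ and a number $c>0$ such that every consistent pair $(f',g')$ has these properties:*

*(i) $f_1'$ and $g_1'$ take no value in $(-c,0)$ on $E\setminus Z$;*

*(ii) every component of $f'-f$ and $g'-g$ has modulus at most $4n\eta$ on $Z$.*

*Proof.* Identify the hyperplane of $E$ with $\mathbb R^d$, where $d=n-1$. Apply Lemma 2.3 to $f_1$ and to $g_1$, obtaining outer polytopes $P$ and $P'$. Let $Z$ consist of the points of $E$ within $\eta$ of $\partial P\cup\partial P'$. Let $-c$ be the largest negative value of $f_1$ or $g_1$ observed, with $c=1$ if there is none. A consistent pair produces the same run, so (i) follows from Lemma 2.3 and convexity.

Sort the inequalities defining $P$ into $2d$ classes, according to the position and sign of a coefficient of largest modulus. Within one class write $x=(y,t)$, where $t$ is the chosen coordinate with the appropriate sign. The class then reads $t\ge\varphi(y)$, where $\varphi$ is a known convex function with subgradient entries in $[-1,1]$. Every point of $\partial P$ lies on one of the graphs $t=\varphi(y)$.

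The function $f_i(y,t)+t$ is convex and nondecreasing in $t$. Hence
$$u(y)=f_i(y,\varphi(y))+\varphi(y)$$
is convex, with a Lipschitz constant depending only on $n$. One query gives its value and the subgradient $a+(1+\alpha)b$, where $(a,\alpha)$ is the returned subgradient of $f_i$ and $b\in\partial\varphi(y)$. By Corollary 2.1, $O_n((h/\eta)^{(d-1)/2})$ queries determine $f_i$ within $\eta$ on the part of the graph in $E$.

Do this for all components of $f$ and $g$, all classes and both polytopes. Two consistent pairs then differ by at most $2\eta$ on $\partial P\cup\partial P'$. On $Z$ they differ by at most $(2+2\sqrt n)\eta\le4n\eta$. □

Let $(\tilde f,\tilde g)$ be the componentwise maxima of all tangent functions obtained so far. This known piecewise affine pair is consistent. Put
$$\Phi_{\mu,\nu}[f,g]=\min\big(g+\nu e,\ f+\mu(g+\nu e)\big).$$

**ALGORITHM B**

*Step 1.* Set $Q=Q_0$ and $\eta=\varepsilon/(16n)$. Query the origin.

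*Step 2.* If the side of $Q$ is at most $2\eta$, return its centre. Otherwise split $Q$ into $2^n$ equal cubes and apply Lemma 3.1 to all their facets. Let $Z$ be the union of the sets obtained, and let $c$ be the least of the numbers obtained.

*Step 3.* If $Z$ contains an $(\varepsilon/2)$-solution for $(\tilde f,\tilde g)$, return it.

*Step 4.* Put $\theta=\min(c,\varepsilon/4)/(2n+1)$. Replace $Q$ by one of the $2^n$ cubes on which $\Phi_{\theta/2,\theta/2}[\tilde f,\tilde g]$ has nonzero degree at $0$. Go to Step 2.

**THEOREM 3.1.** *Assume (A) and let $0<\varepsilon\le1/2$. Algorithm B returns an $\varepsilon$-solution after $O_n(\varepsilon^{-(n-2)/2})$ queries if $n\ge3$, and after $O(\log^2(1/\varepsilon))$ queries if $n=2$.*

*Proof.* A point returned in Step 3 has residual at most $\varepsilon/2+4n\eta<\varepsilon$. For the other steps we prove an invariant: there are arbitrarily small positive $\mu,\nu$ for which $\Phi_{\mu,\nu}[f,g]$ has nonzero degree on $Q$.

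For $Q_0$, fix $\mu>0$ and consider the homotopy $\min(g,(1-\tau)(f+\mu g)+\tau g)$. Its zeros are exceptional elements when $\tau<1$, and it equals $g$ when $\tau=1$. By (A), the degree of $\Phi_{\mu,0}[f,g]$ equals that of $g$, which is $\pm1$. This persists for small $\nu>0$.

Suppose Step 4 is reached. Let $0<\mu,\nu<\theta$, and let $(f',g')$ lie on the segment between $(f,g)$ and $(\tilde f,\tilde g)$. This pair is consistent. Also $\|g'\|_\infty\le2n$ on $Q_0$, because $g'(0)=g(0)$ and $g$ vanishes somewhere in $Q_0$.

Suppose that $\Phi_{\mu,\nu}[f',g']$ vanishes at a point $x$ of one of the facets. Then either $g_1'(x)=-\nu$, or $g_1'(x)+\nu>0$ and $f_1'(x)=-\mu(g_1'(x)+\nu)$. In both cases one of $f_1'(x)$, $g_1'(x)$ lies in $(-c,0)$, so $x\in Z$. The residual of $(f',g')$ at $x$ is at most $(2n+1)\theta\le\varepsilon/4$. By Lemma 3.1(ii), that of $(\tilde f,\tilde g)$ is at most $\varepsilon/2$. The algorithm would then have stopped in Step 3.

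Thus the degree on each of the $2^n$ cubes is defined, and it is independent of $\mu,\nu\in(0,\theta)$ and of the position on the segment. By additivity it is nonzero on one of them. So Step 4 can be carried out, and it preserves the invariant.

By compactness, $Q$ always contains an exact solution. A centre returned in Step 2 therefore has residual at most $n\eta$. Finally, the number of queries is $O_n\big(\sum_h\omega_{n-1}(h/\eta)\big)$, where $h$ runs over the numbers $1,\frac12,\frac14,\dots$ exceeding $\eta$. This sum is geometric for $n\ge3$ and is $O(\log^2(1/\varepsilon))$ for $n=2$. □

## 4. Examples

From now on $g(x)=x$. The positive part of an $\varepsilon$-solution is an $(n+1)\varepsilon$-solution, so it suffices to bound the cost of finding nonnegative ones. These satisfy $f_i(x)\ge-\varepsilon$ for all $i$, and $f_i(x)\le\varepsilon$ whenever $x_i>\varepsilon$.

**EXAMPLE 4.1** ($n=2$). We build two nearly coincident convex polygonal curves that cross at a hidden place. Learning which curve is outside the other, at any one place, requires a binary search of its own.

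Assign a closed interval $T_\sigma=[l_\sigma,l_\sigma+4^{-|\sigma|}]$ to each binary word $\sigma$. Here $T_\emptyset=[0,1]$, and $T_{\sigma0}$, $T_{\sigma1}$ are the first and third quarters of $T_\sigma$. Put $a_\sigma=l_\sigma+\frac34\,4^{-|\sigma|}$ and
$$W_\sigma(t)=\max\big\{0,\ 4^{-|\pi|}(t-a_\pi)\ :\ \pi\text{ a prefix of }\sigma\big\},$$
where $\emptyset$ and $\sigma$ count as prefixes. These functions are convex, nondecreasing and 1-Lipschitz. They have three further properties.

(a) *If $\pi$ is a prefix of $\sigma$ and $t\notin T_\pi$, then $W_\sigma(t)=W_\pi(t)$.* To the left of $T_\pi$ the additional terms are negative. To the right they are dominated, because $t-l_\pi\le4(t-a_\pi)$.

(b) *If $t'\ge t+1$, then $W_{\sigma'}(t')\ge W_\sigma(t)$ for any words $\sigma,\sigma'$.* For $t\le0$ the right side is zero. For $t>0$, (a) gives $W_{\sigma'}(t')=W_\sigma(t')$.

(c) *If $|\sigma|=k$ and $W_{\sigma1}(t)>0$, then $W_{\sigma0}(t)>2\cdot16^{-k-1}$.* The numbers $a_\pi$ decrease as $\pi$ is extended, so $t>a_{\sigma1}=a_{\sigma0}+2\cdot4^{-k-1}$.

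Let $k\ge3$, $N=2^k$ and $\delta=16^{-k-1}$. Choose words $\sigma_0,\dots,\sigma_N$ of length $k$ and an index $j^*\in\{0,\dots,N-1\}$, independently and uniformly. Put $b_j=1$ for $j\le j^*$ and $b_j=0$ otherwise, and let $\bar b_j=1-b_j$. Define
$$u=16N^2(2x_1+2x_2-1),\qquad v=4N(x_1-x_2),\qquad t_j=u+2jv-j^2,$$
$$G_1=\max_jW_{\sigma_jb_j}(t_j),\qquad G_2=\max_jW_{\sigma_j\bar b_j}(t_j),\qquad f_i=\frac{G_i-\delta}{40N^2}.$$
Then $f\in\mathcal C_2$. Since $G_i\ge u-3/4$, both components are positive for $x_1+x_2\ge1$ and tend to infinity in $\mathbb R^2_+$. Hence $I_0=\emptyset$ and (A) holds.

We have $t_j=u+v^2-(v-j)^2$. By (b), only the nearest index on each side of $v$ is needed in the maxima, and only $v$ itself if it is an index.

Let $\varepsilon<\delta/(40N^2)$ and let $x\ge0$ be an $\varepsilon$-solution, so that $G_1,G_2>0$. If $v\ge j^*+1$, then (c) gives $G_1>2\delta$ and $f_1>\varepsilon$. This is impossible, as $x_1\ge1/(4N)>\varepsilon$. If $v\le j^*$, then likewise $f_2>\varepsilon$, so $x_2\le\varepsilon$ and $x_1\le\frac14+\varepsilon$. But then $u+v^2<0$ and $G_1=0$, which is also impossible. Therefore $j^*=\lfloor v\rfloor$, and the solution reveals $j^*$.

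Answer a query as follows. For each of the at most two relevant indices $j$, let $\pi$ be the prefix of $\sigma_j$ disclosed so far. While $t_j\in T_\pi$ and $|\pi|<k$, disclose the next letter. If the whole word is disclosed and $t_j\in T_{\sigma_j}$, disclose $b_j$. Otherwise replace the $j$-th terms by $W_\pi(t_j)$, for the shortest prefix $\pi$ with $t_j\notin T_\pi$. By (a) and (b), this gives known convex minorants of $G_1$ and $G_2$ that are exact at the query point. They supply valid values and subgradients.

Each new letter ends its loop with conditional probability at least $1/2$, since $T_{\pi0}$ and $T_{\pi1}$ are disjoint. So $M$ queries disclose at most $4M$ letters in expectation. With probability at least $3/4$ they disclose at most $16M$ letters, and hence at most $16M/k$ of the bits $b_j$.

For fixed words and fixed random choices of the method, the run is a binary decision tree in the bits $b_j$. This tree has at most $2^{16M/k}$ leaves of depth at most $16M/k$. The probability of success is thus at most $\frac14+2^{16M/k-k}$. It follows that $M\ge k(k-2)/16$.

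**EXAMPLE 4.2** ($n\ge3$). Let $d=n-1$. A map $p:\{1,\dots,N\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ is a *discrete Brouwer function* if $z+p(z)$ always stays in the grid and $\|z-z'\|_\infty\le1$ implies $\|p(z)-p(z')\|_\infty\le1$. Chen and Teng [4, Theorem 2.2] proved that, for large $N$, every randomized method for finding a zero of such a function needs at least $c_dN^{d-1}$ evaluations in expectation on some input, where $c_d>0$.

Extend $p$ to $\mathbb Z^d$ by projecting onto the grid. Take a smooth $\beta\ge0$ supported in $(-1,1)$ with $\sum_{l\in\mathbb Z}\beta(t-l)=1$, and put
$$V(y)=-\sum_zp(z)\prod_i\beta(y_i-z_i).$$
The derivatives of $V$ up to order two are bounded independently of $N$ and $p$. We have $V_i(y)\le0$ for $y_i\le1$, and $V_i(y)\ge0$ for $y_i\ge N$. At most $2^d$ points $z$ contribute at $y$, and no two of them carry opposite unit vectors. So $\|V(y)\|_1=1$ unless one of them is a zero of $p$.

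Write $x=(y,t)$, and let $\Lambda=4dN$ and $q(x)=\sqrt{1+|x|^2}-\sqrt5/2$. Let $\chi$ be a smooth cutoff equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. With $a=c/\Lambda^2$, put
$$f_i(x)=\tfrac12\big(q(x)+a\chi(x)V_i(\Lambda y)\big)\quad(i\le d),\qquad f_n(x)=\tfrac12q(x).$$
The Hessian of $q$ is at least $5^{-3/2}I$ for $|x|\le2$. So $f\in\mathcal C_n$ if $c=c(n)>0$ is small. For such $c$, all components exceed $1/10$ when $|x|\ge1$, and they tend to infinity. Hence $I_0=\emptyset$ and (A) holds.

Let $\varepsilon<a/(4d)$ and let $x\ge0$ be an $\varepsilon$-solution. Then $|x|<1$ and $q(x)\ge-2\varepsilon$. We claim that also $q(x)\le2\varepsilon$. This is immediate if $t>\varepsilon$. If $t\le\varepsilon$, then $q(x)\ge-2\varepsilon$ forces $|y|>1/4$, so some $y_i\ge1/(4d)>\varepsilon$. For this index $V_i(\Lambda y)\ge0$, and $q(x)\le2f_i(x)\le2\varepsilon$.

It follows that $aV_i(\Lambda y)=2f_i(x)-q(x)\ge-4\varepsilon$ for all $i\le d$. If $y_i>\varepsilon$, then also $aV_i(\Lambda y)\le4\varepsilon$. If $y_i\le\varepsilon$, then $\Lambda y_i\le1$ and $V_i(\Lambda y)\le0$. Hence $\|V(\Lambda y)\|_1<1$, and at most $2^d$ further evaluations find a zero of $p$.

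Each query to $f$ costs at most $2^d$ evaluations of $p$. A randomized method can be repeated until a zero is verified. It therefore needs $\Omega_n(N^{n-2})$ queries.

**THEOREM 4.1.** *Fix $n\ge2$ and let $g(x)=x$. Consider a possibly randomized method that finds an $\varepsilon$-solution for every $f$ satisfying (A) and $I_0=\emptyset$. As $\varepsilon\to0$, it needs $\Omega(\log^2(1/\varepsilon))$ queries in the worst case if $n=2$, and $\Omega_n(\varepsilon^{-(n-2)/2})$ queries if $n\ge3$.*

*Proof.* Take the largest admissible $k$ in Example 4.1, which has order $\log(1/\varepsilon)$. Take the largest admissible $N$ in Example 4.2, which has order $\varepsilon^{-1/2}$. □

**EXAMPLE 4.3.** The Lipschitz assumption cannot be dropped from Lemma 2.2. With $u=x_1-x_2$ and $s=x_1+x_2$, let
$$f_1=(u+1)^2-s-2,\qquad f_2=2\big((u-1)^2-s-2\big).$$
Then $f_1-f_2/2=4u$, and the origin is not a solution. A solution with $x_1>0$ has $f_1=0$, hence $u\le0$ and $x_2>0$. This gives $f_2=0$ and $u=0$, so $f_1=-s-1\ne0$. A solution with $x_1=0<x_2$ has $f_2=0$, so $f_1=4u<0$. Thus there is no solution, and an EFE exists by Lemma 2.1.

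However, the only recession direction of either component in $\Delta$ is $(\frac12,\frac12)$. There $f^\infty=(-1,-2)$, which is not proportional to it. All four conditions of [13, Theorem 2.3] hold with $D=\emptyset$, so that theorem needs an additional hypothesis.

## 5. Final Remarks

Convexity of the components lowers the exponent for finding a solution from $n-1$ to $(n-2)/2$ when $n\geq3$. For $m=n$, the exponent for excluding exceptional families is larger by $1/2$, although there $\varepsilon$ measures a margin and not a residual.

All bounds count information only. We have not optimized the arithmetic in Algorithm B, and the lower bounds do not apply to an explicitly given matrix. The dependence on $n$ in Theorems 3.1 and 4.1 is not determined here, nor is the cost when only function values are available.
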